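# Testing Additivity Against Complements and Substitutes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies tests of additivity when each pair of regressors interacts with one sign over the whole design region. The signs may differ between pairs and need not be known. Let $\omega$ be the size of the largest group of regressors that, after reversing some axes, are all complements or all substitutes. We show that the minimax separation rate in $L_2$ is $n^{-1/2}(\log n)^{\omega/4}$. This holds in every fixed dimension, for bounded regression functions of bounded variation in each argument and for an unknown design density bounded away from zero and infinity. No smoothness is needed, and smoothness does not improve the rate. For the uniform design we also determine the cost of checking interactions one by one. Bonferroni procedures that look at $q$ regressors at a time attain the optimal rate if $q\ge\omega$. Otherwise their best rate is $n^{-\omega/(4\omega-2q)}$. With dependent regressors, a nonadditive supermodular function can be orthogonal to all functions of two regressors.

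*Key words:* Nonparametric Testing; Interactions; Additive Models; Supermodularity; Minimax Rates.

*Journal of Economic Literature Classification:* C12, C14

# 1 Introduction

The main risk in using an additive model is that it hides an interaction. Mammen and Sperlich (2010) check for this by fitting a tuple of regressors by smooth backfitting and measuring how far the fit is from being additive. Their test detects local alternatives of size $n^{-1/2}\pi(h)^{-1/4}$, where $\pi(h)$ is the product of the bandwidths in the tuple. To examine full additivity one can put all regressors into one tuple, and then the curse of dimensionality returns. Or one can go through the pairs one by one, as they do for farm production data, and then interactions of higher order may be missed. If only smoothness is assumed, a polynomial loss that grows with the dimension cannot be avoided; see Ingster (1993) and Abramovich, De Feis and Sapatinas (2009).

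In production models a qualitative restriction is often natural: two given inputs are complements throughout, or substitutes throughout (Topkis, 1998). We ask two questions under this restriction. How small an interaction can be detected? And how many regressors have to be examined together in order to detect it? Both answers are given by one number. Call a group of regressors *aligned* if, after reversing some axes, its pairs are all complements or all substitutes. Let $\omega$ be the size of the largest aligned group. For a fixed number $d$ of regressors we obtain the following.

(a) The minimax separation rate is $n^{-1/2}(\log n)^{\omega/4}$. The dimension enters the rate only through $\omega$. The upper bound needs bounded conditional error variances, a design density bounded away from zero and infinity, and a bounded regression function of bounded variation in each argument. One test attains the rate for all sign patterns. The lower bound already holds for smooth functions, Gaussian errors and the uniform design.

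(b) Under the uniform design, Bonferroni procedures that look at $q$ regressors at a time attain this rate if and only if $q\ge\omega$. For $2\le q<\omega$ their exact rate is $n^{-\omega/(4\omega-2q)}$. For pairs, this is $n^{-3/8}$ if $\omega=3$, and it is never worse than $n^{-1/4}$.

(c) Under a dependent design, pairs can fail altogether. We give a density and a nonadditive supermodular function whose best approximation by pairwise interactions is zero.

The closest earlier result is due to Wei, Wainwright and Guntuboyina (2019). They treat tests between convex cones in the Gaussian sequence model. For a constant against a monotone sequence they obtain, in our normalization, the rate $n^{-1/2}(\log n)^{1/4}$. We borrow two devices from the one-dimensional theory: geometric partitions, which go back at least to Birgé (1987), and sparse priors as in Baraud (2002). Our setting raises new difficulties. The hypothesis is infinite dimensional and the design is unknown. Moreover, only differences of second order are restricted, while those of higher order can have either sign.

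Sen and Meyer (2017) use multivariate isotonic cones to build lack-of-fit tests. Estimation under signed mixed differences is studied by Hütter, Mao, Rigollet and Robeva (2020) for two regressors, and by Fang, Guntuboyina and Sen (2021), who restrict the differences of all orders. For submodular functions on the Boolean cube, Feldman, Kothari and Vondrák (2013) showed that Fourier coefficients of order two control those of higher order. This is a forerunner of (b). Aligned groups are the balanced or antibalanced cliques of a signed graph (Harary, 1953, 1957). We are not aware of earlier minimax rates for additivity against sign-restricted interactions, even for supermodular alternatives.

Section 2 gives the approximation result on which the test rests. Section 3 introduces the test and shows that its rate is optimal. Section 4 treats testing one by one, and Section 5 concludes. The assumptions and the proofs are in the appendices.

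# 2 Approximating Interactions of Constant Sign

We observe an i.i.d. sample $\{X^i,Y^i\}_{i=1}^n$ with $X^i\in Q=(0,1)^d$, $d\ge2$, and regression function $m(x)=E[Y\mid X=x]$. The hypothesis is
$$H_0:\quad m(x)=m_1(x_1)+\dots+m_d(x_d).$$
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(Q)$ with Lebesgue measure. For a bounded Borel function $f$, let $f_j(x_j)$ be its integral over all arguments other than $x_j$. Put
$$\Pi f=\sum_{j=1}^d f_j-(d-1)\int f,\qquad f^\circ=f-\Pi f,\qquad D(f)=\|f^\circ\|.$$
Then $D(f)$ is the distance from $f$ to the additive functions. For the design densities considered here, it is equivalent to the distance weighted by the density.

For $x,a\in Q$ and $j\ne k$ define the rectangle difference
$$\Delta_{jk}f(x;a)=f(x)-f(x^{j})-f(x^{k})+f(x^{jk}),$$
where a superscript lists the coordinates of $x$ that are replaced by those of $a$. A *sign pattern* is a symmetric array $\sigma=(\sigma_{jk})_{j\ne k}$ with entries in $\{1,-1,0\}$, not all zero. Let $\mathcal K_\sigma$ be the cone of bounded Borel functions $f$ such that, whenever $x_j>a_j$ and $x_k>a_k$,
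$$\Delta_{jk}f(x;a)\ \ge0,\quad \le 0,\quad\text{or}\quad =0\qquad\text{according as}\qquad \sigma_{jk}=1,\ -1,\ \text{or}\ 0 .$$
For smooth $f$ this prescribes the signs of the mixed derivatives. The additive components of $f$ are not restricted. The cone is invariant under increasing transformations of the single regressors.

Given $c\in\{1,-1\}^d$, a set $S\subset[d]=\{1,\dots,d\}$ with $|S|\ge2$ is *aligned for $c$* if $\sigma_{jk}c_jc_k$ has the same nonzero value for all pairs in $S$. Define
$$\omega(\sigma)=\max\{|S|:\ S\text{ is aligned for some }c\}.$$
Some examples are as follows.

1. For supermodular or submodular functions, $\omega=d$.
2. If the regressors are divided into tuples, with complements inside the tuples and no interaction between them, then $\omega$ is the size of the largest tuple.
3. If no three regressors all interact with one another, then $\omega=2$, however the pairs overlap.
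4. Among four regressors, let five pairs be complements and one pair be substitutes. Then $\omega=3$.
5. If the signs are independent fair coin tosses, a given set of size $s$ is aligned for some $c$ with probability at most $2^{s-s(s-1)/2}$. By a union bound, $\omega\le 2\log_2d+3$ with probability tending to one as $d\to\infty$.

Fix $\omega\in\{2,\dots,d\}$, $0<\lambda<1/4$ and $n\ge3$. Let $L$ be the least integer with $\frac12(1+\lambda)^{-L}\le1/n$. Cut $(0,1)$ into intervals at the points
$$y_i=\tfrac12(1+\lambda)^{-i}\quad\text{and}\quad 1-y_i,\qquad i=0,\dots,L .$$
An interval is *outer* if it lies in $(0,\lambda]\cup[1-\lambda,1)$. The number of the other intervals is bounded in $n$. Let $\mathcal B$ be the family of all product boxes with at most $\omega$ outer sides. Its size satisfies
$$N=|\mathcal B|\le C_{d,\lambda}(\log n)^\omega .$$
Let $\Pi_{\mathcal B}$ be the orthogonal projection onto the span of the indicators of these boxes.

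**Theorem 2.1.** *There is a constant $C_d$, depending only on $d$, such that for every $\sigma$ with $\omega(\sigma)\le\omega$ and every $f\in\mathcal K_\sigma$,*
$$\|f^\circ-\Pi_{\mathcal B}f^\circ\|\le C_d\big(\lambda^{1/2}D(f)+n^{-1/2}\|f\|_\infty\big).$$

The first error term is *relative* to the size of the interaction. This is what matters for testing, and it is the reason why $O((\log n)^\omega)$ boxes suffice. The geometric grid takes care of the oscillation of $f^\circ$. The bound on the number of outer sides comes from a pointwise inequality, Lemma B.1: a group that is not aligned cannot carry an interaction much larger than those of its subgroups.

# 3 Testing in Models with Signed Interactions

Put
$$r_n=n^{-1/2}(\log n)^{\omega/4},\qquad \nu=\lfloor\kappa/r_n^2\rfloor ,$$
with a small constant $\kappa>0$. Let $\mathcal A_\nu$ be the space of additive functions whose components are constant on $\nu$ bins of equal length. The test has three steps.

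1. Split the sample into two halves of size $n'=\lfloor n/2\rfloor$.
2. In each half, compute the least squares fit in $\mathcal A_\nu$ and its residuals $\hat\varepsilon^i$. This fit is the limit of backfitting with regressogram smoothers.
3. For $s=1,2$ and $I\in\mathcal B$, with $|I|$ the volume of $I$, compute
$$Z_s(I)=\frac1{n'|I|^{1/2}}\sum_{i\in\text{half }s}\hat\varepsilon^i\,1\{X^i\in I\},\qquad U_n=\sum_{I\in\mathcal B}Z_1(I)Z_2(I).$$

Neither the design density nor the error variance is estimated. Many of the boxes will be empty, which does no harm.

**Theorem 3.1.** *Assume (A1)–(A3), and let $0<\alpha<1$. There are constants $\lambda,\kappa,C_0,M,n_0$, depending only on $d$, $\alpha$ and the bounds in the assumptions, with the following property. For $n\ge n_0$, the test that rejects when $U_n>C_0r_n^2$*

*(i) rejects with probability at most $\alpha$ if $m$ is additive;*

*(ii) rejects with probability at least $1-\alpha$ if $m\in\mathcal K_\sigma$ for some $\sigma$ with $\omega(\sigma)\le\omega$, and $D(m)\ge Mr_n$.*

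The test uses the signs only through $\omega$. Apply it for each $\omega=2,\dots,d$ at level $\alpha/(d-1)$, and reject if one of these tests rejects. The resulting test has level $\alpha$ and attains the rate $n^{-1/2}(\log n)^{\omega(\sigma)/4}$ for all $\sigma$ simultaneously. The next theorem shows that neither knowledge of $\sigma$ nor smoothness gives a better rate. We write $P_m$ for the law of the sample, so that $P_0$ corresponds to $m\equiv0$.

**Theorem 3.2.** *Assume (A1′) and (A2′). Fix a pattern $\sigma$, put $\omega=\omega(\sigma)$, and let $\beta>0$, $B>0$ and an integer $s\ge1$ be given. There is a constant $c_0>0$ such that, for all large $n$ and every test, some $m\in\mathcal K_\sigma$ satisfies*
$$D(m)\ge c_0r_n\qquad\text{and}\qquad P_m(\text{reject})\le P_0(\text{reject})+\beta .$$
*This $m$ can be chosen infinitely differentiable and monotone in each argument, with all derivatives of orders $0,\dots,s$ bounded by $B$. In particular it satisfies (A3).*

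For supermodular alternatives the minimax rate is therefore $n^{-1/2}(\log n)^{d/4}$. With four complements it is $n^{-1/2}\log n$. If one of the six pairs is changed to substitutes, it improves to $n^{-1/2}(\log n)^{3/4}$.

# 4 Testing One by One

We first take the uniform design. Independent regressors with known continuous distributions can be transformed to this case.

Let $2\le q\le d$. A *$q$-wise procedure* consists of one test for each $T\subset[d]$ with $|T|=q$. The test for $T$ uses only the data $\{X_T^i,Y^i\}_{i=1}^n$. The procedure rejects if at least one of its tests rejects. It has *Bonferroni level* $\alpha$ if, under every additive model considered, the rejection probabilities of its tests sum to at most $\alpha$. With $\omega=\omega(\sigma)$, put
$$\rho_{n,q}=\begin{cases}n^{-\omega/(4\omega-2q)}&\text{if }q<\omega,\\ n^{-1/2}(\log n)^{\omega/4}&\text{if }q\ge\omega .\end{cases}$$

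**Theorem 4.1.** *Fix $\sigma$ and $q$, let $0<\alpha<1$, and assume (A2′).*

*(i) Assume (A1) and $|m|\le B$. There are a constant $M$ and a $q$-wise procedure of Bonferroni level $\alpha$ that, for all large $n$, rejects with probability at least $1-\alpha$ whenever $m\in\mathcal K_\sigma$ and $D(m)\ge M\rho_{n,q}$.*

*(ii) Assume (A1′), and let $\beta>0$ and $B>0$. There is a constant $c_0>0$ with the following property for all large $n$. For every $q$-wise procedure of Bonferroni level $\alpha$, some $m\in\mathcal K_\sigma$ satisfying (A3) has $D(m)\ge c_0\rho_{n,q}$ and $P_m(\text{reject})\le\alpha+\beta$.*

Thus sign restrictions make pairwise tests consistent in every dimension, with no condition on the additive components other than boundedness. But pairwise tests are rate optimal only if $\omega=2$. Otherwise the loss is a power of $n$.

The loss is caused by bottlenecks. Suppose that output jumps only when $\omega$ aligned inputs all lie within $w$ of an end of their range. Then $D(m)^2$ is of order $w^\omega$, while the regression on any two inputs has squared norm $O(w^{2\omega-2})$. Under the uniform design, the latter also bounds the population value of the statistic of Mammen and Sperlich (2010) for a pair. Their statistic uses the remaining regressors to fit additive components, so it is not formally covered by (ii), but it faces the same weak signal.

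With dependent regressors, even that weak signal can disappear.

**Proposition 4.2.** *For $d=12$ there are a density satisfying (A2) and a nonadditive supermodular function $m$ satisfying (A3) such that $E[m(X)\mid X_j,X_k]=0$ for all $j\neq k$.*

For this design, the population least squares fit is zero in every model built from pairs, whether the pairs overlap or not. The test of Section 3 still detects $m$ with probability tending to one.

# 5 Conclusions

When every pairwise interaction keeps its sign, additivity can be tested at the parametric rate up to a power of $\log n$. The size $\omega$ of the largest aligned group gives that power. Under the uniform design it also gives the number of regressors that a Bonferroni procedure must examine together to be rate optimal.

Our results concern rates for fixed $d$, and the constants in the proofs grow quickly with $d$. The critical value in Theorem 3.1 depends on the bounds in the assumptions. We have not studied a bootstrap calibration or the performance in finite samples. The level of the test does not depend on the sign restriction, but we claim no power against interactions that change sign.

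# A Assumptions

(A1) The pairs $(X^i,Y^i)$ are i.i.d. with $Y^i=m(X^i)+\varepsilon^i$, $E[\varepsilon^i\mid X^i]=0$ and $E[(\varepsilon^i)^2\mid X^i]\le\bar v$, where $\bar v\ge 1$.

(A1′) Condition (A1) holds, and $\varepsilon^i$ is standard normal and independent of $X^i$.

(A2) The vector $X^i$ has a density $p$ on $Q$ with $0<p_0\le p\le p_1<\infty$.

(A2′) The vector $X^i$ is uniform on $Q$.

(A3) The function $m$ is Borel with $|m|\le B$. As a function of any one argument, with the others fixed, it has total variation at most $B$.

Condition (A3) holds, for example, if $0\le m\le B$ and $m$ is monotone in each argument.

# B Proofs

The letter $C$ denotes constants that do not depend on $n$ or $m$. In Section B.1 they depend only on $d$.

## B.1 Proof of Theorem 2.1

For $T\subset[d]$, let $(x_T,a)$ be the point with the coordinates of $x$ in $T$ and those of $a$ elsewhere. We use the remainders of the anchored decomposition (see Kuo, Sloan, Wasilkowski and Woźniakowski, 2010):
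$$R_T(x,a)=f(x_T,a)-\sum_{j\in T}f(x_{\{j\}},a)+(|T|-1)f(a).$$
They vanish for $|T|\le1$ and do not change if $f$ is replaced by $f^\circ$. Moreover,
$$f^\circ(x)=\int_Q R_{[d]}(x,a)\,da. \tag{1}$$

**Lemma B.1.** *Let $f\in\mathcal K_\sigma$, let $x_j\ne a_j$ for all $j$, and put $c_j=\operatorname{sign}(x_j-a_j)$. Then, with $\max\emptyset=0$,*
$$|R_{[d]}(x,a)|\le3^d\max\{|R_T(x,a)|:\ T\text{ aligned for }c\}.$$

*Proof.* For distinct $j,k\in T$,
$$R_T-R_{T\setminus\{j\}}-R_{T\setminus\{k\}}+R_{T\setminus\{j,k\}}=\Delta_{jk}f((x_T,a);a).$$
The right side is nonnegative if $\sigma_{jk}c_jc_k\ge0$ and nonpositive if $\sigma_{jk}c_jc_k\le0$. If $|T|\ge2$ and $T$ is not aligned for $c$, then $T$ contains a pair of the first kind and a pair of the second kind. They bound $R_T$ from below and from above, and give $|R_T|\le3\max_{T'\subsetneq T}|R_{T'}|$. Induction on $|T|$ proves the lemma. ∎

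Write $h=f^\circ$. Then $h\in\mathcal K_\sigma$ and $\|h\|_\infty\le2d\|f\|_\infty$. Let $G$ be the union of the boxes in $\mathcal B$, and let $E_j$ average over the grid intervals in coordinate $j$. The $E_j$ are orthogonal projections, and $\Pi_{\mathcal B}h=1_GE_1\cdots E_dh$. Hence
$$\|h-\Pi_{\mathcal B}h\|\le\|h1_{G^c}\|+\sum_{j=1}^d\|h-E_jh\|. \tag{2}$$

*The first term.* By (1) and Lemma B.1,
$$h(x)^2\le9^d\sum_{|T|\le\omega}\int R_T(x,a)^2\,da .$$
The summand for $T$ depends only on $x_T$. Its integral over $x$ is at most $(2d)^2\|h\|^2$, as is seen by computing $R_T$ from $h$. For $x\notin G$, at least $\omega+1$ coordinates lie in outer intervals, and one of them is not in $T$. The outer intervals have total length at most $2\lambda$. Therefore $\|h1_{G^c}\|^2\le C\lambda\|h\|^2$.

*The other terms.* Fix $j$ and write $x=(t,z)$ with $t=x_j$. Order coordinate $k$ of $z$ in the usual way if $\sigma_{jk}\ge0$, and in reverse otherwise. Let $\vee$ and $\wedge$ be the coordinatewise maximum and minimum in this order. For $t<t'$, the function $F(z)=h(t',z)-h(t,z)$ is nondecreasing in this order and has integral zero. Thus
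$$|F(z)|\le\int|F(z)-F(b)|\,db\le\int[F(z\vee b)-F(z\wedge b)]\,db .$$
In other words,
$$|h(t',z)-h(t,z)|\le V(t',z)-V(t,z),\qquad V(t,z)=\int[h(t,z\vee b)-h(t,z\wedge b)]\,db. \tag{3}$$
In particular $V$ is nondecreasing in $t$. For independent uniform $z$ and $b$, the densities of $z\vee b$ and $z\wedge b$ are at most $2^{d-1}$. So $\|V\|\le C\|h\|$.

Fix $z$ and put $v_i=V(\frac12,z)-V(y_i,z)$, so that $0=v_0\le v_1\le\cdots$. The interval $[y_{i+1},y_i]$ has length $\lambda y_{i+1}$. By (3),
$$\int_{y_L}^{1/2}(h-E_jh)^2dt\le\lambda\sum_{i<L}y_{i+1}(v_{i+1}^2-v_i^2)\le\lambda\int_0^{1/2}\big(V(\tfrac12,z)-V(t,z)\big)^2dt .$$
The right half of $(0,1)$ is treated in the same way. By monotonicity, $V(\frac12,z)^2\le2\int_0^1V(t,z)^2dt$. The two end intervals have length at most $1/n$. Integrating over $z$ gives
$$\|h-E_jh\|^2\le C\lambda\|h\|^2+C\|f\|_\infty^2/n .$$
With (2), this proves the theorem. ∎

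## B.2 Proof of Theorem 3.1

Write $D=D(m)$ and $r=r_n$. Let $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle_p$ refer to $L_2(p)$. Let $g$ be the residual of $m$ after projection onto $\mathcal A_\nu$ in $L_2(p)$. Define $\mu\in\mathbb R^N$ by $\mu_I=|I|^{-1/2}\int_Igp$.

*Step 1: the additive space.* Write $a\in\mathcal A_\nu$ as $a_0+\sum_ja_j$ with $a_0$ constant and $\int a_j=0$. Then $a_0^2+\sum_j\|a_j\|^2=\|a\|^2\le\|a\|_p^2/p_0$ and $\|a_j\|_\infty^2\le\nu\|a_j\|^2$. Hence
$$\|a\|_\infty^2\le C_1\nu\|a\|_p^2, \tag{4}$$
where $C_1$ depends only on $d$ and $p_0$.

Now take $a=m-g$. For a bin $J$, the normal equations give $E[m-a\mid X_j\in J]=0$. The conditional density of $X_l$, $l\ne j$, given $X_j\in J$ is at most $p_1/p_0$. So $\|a_j\|_\infty\le B+C\|a\|\le C$, and therefore $\|g\|_\infty\le C$.

The components of $\Pi m$ have variation at most $B$. Averaging them over the bins gives $a^*\in\mathcal A_\nu$ with $\|\Pi m-a^*\|\le dB\nu^{-1/2}\le Cr$. Consequently
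$$p_0^{1/2}D\le\|g\|_p\le C(D+r),\qquad|\mu|\le p_1^{1/2}\|g\|_p\le C(D+r). \tag{5}$$

*Step 2: the signal.* Let $m$ be as in (ii), and put $v=\Pi_{\mathcal B}m^\circ$. Then $\langle g,v\rangle_p\le|\mu|\,\|v\|\le|\mu|D$. We have $m-a^*=v+(m^\circ-v)+(\Pi m-a^*)$, and Theorem 2.1 yields
$$\|g\|_p^2=\langle g,m-a^*\rangle_p\le|\mu|D+p_1^{1/2}\|g\|_p\,(C_d\lambda^{1/2}D+Cr).$$
Fix $\lambda$ so that $C_d(p_1\lambda)^{1/2}\le p_0^{1/2}/4$. If $M$ is large and $D\ge Mr$, then by (5) the last term is at most $\|g\|_p^2/2$. Hence
$$|\mu|\ge p_0D/2. \tag{6}$$

*Step 3: the stochastic terms.* Consider one half of the sample, and identify functions with their vectors of values at its design points. Let $P$ be the least squares projection matrix for $\mathcal A_\nu$. For $y\in\mathbb R^{n'}$ put
$$(\mathcal Zy)_I=\frac{1}{n'|I|^{1/2}}\sum_iy_i1\{X^i\in I\}.$$
The residual vector is $g-Pg+\varepsilon-P\varepsilon$. Therefore
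$$Z=\mu+W-\Xi,\qquad W=(\mathcal Zg-\mu)+\mathcal Z(\varepsilon-P\varepsilon),\qquad\Xi=\mathcal ZPg .$$

The two parts of $W$ are centered and uncorrelated. For a unit vector $u\in\mathbb R^N$, the function $\bar u=\sum_Iu_I|I|^{-1/2}1_I$ has $\|\bar u\|=1$. Since $g$ is bounded and $P$ is an orthogonal projection,
$$\operatorname{Var}(u^TW)\le(\|g\|_\infty^2+\bar v)\,E[\bar u(X)^2]/n'\le C/n. \tag{7}$$

To bound $\Xi$, let $e(x)$ be the vector of an $L_2(p)$-orthonormal basis of $\mathcal A_\nu$. By (4), $|e(x)|^2\le C_1\nu$. Let $\hat G$ be the sample mean of $e(X)e(X)^T$, so that $E\hat G$ is the identity.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). For the mean of $n'$ i.i.d. positive semidefinite $k\times k$ matrices with identity expectation and norm at most $R$, the smallest eigenvalue is at most $1/2$ with probability at most $k\exp\{-n'/(8R)\}$. Here $k\le d\nu$, $R=C_1\nu$ and $\nu\le\kappa n/\log n$. We fix $\kappa$ so small that this probability is at most $1/n$ for large $n$.

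Let $\hat w$ be the sample mean of $e(X)g(X)$. It is centered, and $E|\hat w|^2\le C_1\nu\|g\|_p^2/n'$. Outside the exceptional event, $|Pg|^2/n'=\hat w^T\hat G^{-1}\hat w\le2|\hat w|^2$. On that event, $|Pg|^2/n'\le\|g\|_\infty^2$. With (5),
$$E|Pg|^2/n'\le C(\nu/n)(D+r)^2+C/n\le C(\log n)^{-\omega/2}(D+r)^2 .$$

Put $\xi_I=E|\Xi_I|$. The expected number of observations in $I$ is at most $p_1n'|I|$. Two applications of the Cauchy–Schwarz inequality give
$$\xi_I^2\le\frac{p_1}{n'}E\sum_i(Pg)_i^2\,1\{X^i\in I\}.$$
Summing over the disjoint boxes, we get
$$|\xi|\le C(\log n)^{-\omega/4}(D+r). \tag{8}$$

*Step 4: conclusion.* The two halves are independent. By (7),
$$E|\mu^TW_s|\le C|\mu|n^{-1/2},\qquad E|W_1^TW_2|\le CN^{1/2}/n\le Cr^2 .$$
Taking absolute values coordinate by coordinate gives
$$E|\mu^T\Xi_s|\le|\mu||\xi|,\qquad E|\Xi_1^T\Xi_2|\le|\xi|^2,\qquad E|W_1^T\Xi_2|\le C(N/n)^{1/2}|\xi| ,$$
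and the last bound also holds with the halves exchanged. Now $(N/n)^{1/2}\le Cr(\log n)^{\omega/4}$. With (5) and (8),
$$E\big|U_n-|\mu|^2\big|\le Cr(D+r)+C(\log n)^{-\omega/4}(D+r)^2. \tag{9}$$

Under $H_0$ we have $D=0$, so (5) and (9) give $E|U_n|\le Cr^2$. Markov's inequality proves (i) for large $C_0$. Under (ii), the right side of (9) is at most $C\{M^{-1}+(\log n)^{-\omega/4}\}D^2$, while $|\mu|^2\ge p_0^2D^2/4$ by (6). Markov's inequality proves (ii) for large $M$ and $n_0$. ∎

## B.3 Proof of Theorem 3.2

Choose a set $S$ of size $\omega$ that is aligned for some $c$, and let $\tau$ be the common value of $\sigma_{jk}c_jc_k$ on $S$. Put $\tilde x_j=1-x_j$ if $c_j=1$, and $\tilde x_j=x_j$ otherwise.

Let $b$ be smooth and nonincreasing, equal to one on $[0,\frac12]$ and to zero on $[1,\infty)$. For integers $t\ge1$ put $b_t(y)=2^{t/2}b(2^ty)$. Under the uniform distribution on $(0,1)$,
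$$0\le E[b_tb_{t'}]\le2^{-|t-t'|/2},\qquad\operatorname{Var}(b_t)\ge\tfrac14,\qquad\operatorname{Cov}(b_t,b_{t'})\ge0. \tag{10}$$
The variance bound holds because $b_t=2^{t/2}$ with probability at least $2^{-t-1}$ and $b_t=0$ with probability at least $\frac12$. The covariance is nonnegative because both functions are nonincreasing.

Let $\ell=\lfloor\log_2n/(2\omega+4s)\rfloor$ and $K=\lfloor\ell^{\omega/2}\rfloor$. For $t\in\{1,\dots,\ell\}^S$ define $\phi_t(x)=\prod_{j\in S}b_{t_j}(\tilde x_j)$. Each factor is nonnegative and nondecreasing in $c_jx_j$, so $\tau\phi_t\in\mathcal K_\sigma$. By (10),
$$\sum_{t'}\langle\phi_t,\phi_{t'}\rangle\le\Gamma:=6^\omega. \tag{11}$$

Choose $K$ disjoint subsets of the index set, each with $K$ elements. Draw $t^1,\dots,t^K$ independently and uniformly, one from each subset. For a small $\gamma>0$, put
$$m=\tau(\gamma/n)^{1/2}\sum_{i=1}^K\phi_{t^i}.$$
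This function is in $\mathcal K_\sigma$ and is monotone in each argument. Its derivatives of order at most $s$ are bounded by $Cn^{-1/2}K2^{\ell(\omega/2+s)}\le CKn^{-1/4}$, which tends to zero.

Centering every factor $b_{t_j}$ projects $m$ orthogonally onto a space that is orthogonal to the additive functions. By (10), the centered products have nonnegative inner products and squared norms at least $4^{-\omega}$. Hence $D(m)^2\ge4^{-\omega}\gamma K/n\ge c_0^2r_n^2$ for some $c_0>0$ depending on $\gamma$.

Let $\chi^2$ be the chi-square divergence of the mixture of the $P_m$ from $P_0$. Let $m'$ be an independent copy of $m$, with indices $t'^1,\dots,t'^K$. For large $n$ we have $0\le mm'\le1$, so
$$1+\chi^2=E\Big(\int e^{mm'}\Big)^n\le E\exp\{2n\langle m,m'\rangle\}=E\exp\Big\{2\gamma\sum_i\zeta_i\Big\},$$
where $\zeta_i=\sum_{i'}\langle\phi_{t^i},\phi_{t'^{i'}}\rangle$.

Given $m'$, the $\zeta_i$ are independent. The indices of $m'$ are distinct, so (11) gives $0\le\zeta_i\le\Gamma$. It also gives $\sum_iE[\zeta_i\mid m']\le K^{-1}K\Gamma=\Gamma$. If $2\gamma\Gamma\le1$, then $e^{2\gamma\zeta_i}\le1+4\gamma\zeta_i$, and thus $1+\chi^2\le e^{4\gamma\Gamma}$. For small $\gamma$, the total variation distance between the mixture and $P_0$ is at most $\beta$. ∎

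## B.4 Proof of Theorem 4.1

*Contrasts.* Consider the boundary intervals $J=(0,2^{-t})$ and $J=(1-2^{-t},1)$, $t\ge1$. Put $e_J=|J|^{-1/2}1_J$ and $\tilde e_J=e_J-|J|^{1/2}$. A *contrast* on a set $T$ is a function
$$\psi(x)=\tilde e_{J_j}(x_j)\,\tilde e_{J_k}(x_k)\prod_{l\in T\setminus\{j,k\}}e_{J_l}(x_l),$$
with distinct $j,k\in T$ and boundary intervals $J_l$. It has norm at most one and is orthogonal to the additive functions. Write $\theta(\psi)=\langle m,\psi\rangle$.

For an integrable function $F$ on $(0,1)$,
$$\int F\,(1_J-|J|)=\int_J\int_{J^c}[F(y)-F(a)]\,da\,dy .$$
Apply this in coordinates $j$ and $k$. If $m\in\mathcal K_\sigma$, the resulting integrand has constant sign, and therefore
$$|\theta(\psi)|\prod_{l\in T}|J_l|^{1/2}=\int|\Delta_{jk}m(y;a)|\;1\{y_l\in J_l,\ l\in T\}\;1\{a_j\notin J_j,\ a_k\notin J_k\}\,dy\,da_j\,da_k. \tag{12}$$

For $x\in Q$, let $\delta_l=\delta_l(x)$ be the largest power $2^{-t}$ not exceeding $\min(x_l,1-x_l)$. Order the coordinates so that $\delta_l$ is nonincreasing. For $S\subset[d]$, let $S'$ consist of the last $\min(q,|S|)$ elements of $S$. Put
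$$w_S(x)=\prod_{l\in S'}\delta_l^{-1/2}\prod_{l\in S\setminus S'}\delta_l^{-1}.$$
Enlarging $S$ cannot lower the exponent attached to any $1/\delta_l$, so $w_S$ increases with $S$. Let $\theta_S(x)$ be the largest value of $|\theta(\psi)|$ among the contrasts on $S'$ with $|J_l|=\delta_l$ for all $l\in S'$.

**Lemma B.2.** *If $m\in\mathcal K_\sigma$, then $|m^\circ(x)|\le C\sum_{2\le|S|\le\omega}w_S(x)\,\theta_S(x)$.*

*Proof.* Take $f=m$ in the definition of $R_T$, and let $A_c=\{a:\operatorname{sign}(x-a)=c\}$. By (1) and Lemma B.1, it suffices to bound $\int_{A_c}|R_T(x,a)|\,da$ for each $c$ and each $T$ aligned for $c$. Let $\tau$ be the common sign on $T$. Let $J_l=(1-\delta_l,1)$ if $c_l=1$, and $J_l=(0,\delta_l)$ otherwise. For $a\in A_c$ we have $a_l\notin J_l$, and every point of $J_l$ lies beyond $x_l$ in direction $c_l$.

Let $\prec$ be the order chosen above. Telescoping twice gives
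$$R_T(y,a)=\sum_{j,k\in T,\ j\prec k}\Delta_{jk}m((y_{S_{jk}},a);a),\qquad S_{jk}=\{l\in T:l\preceq j\}\cup\{k\}. \tag{13}$$
On the orthant $\{y:\operatorname{sign}(y-a)=c\}$, every term has sign $\tau$ or is zero. The change in $R_T$ when $y_j$ moves in direction $c_j$ is likewise a sum of rectangle differences of sign $\tau$, one for each $k\in T\setminus\{j\}$. Thus $|R_T(x,a)|\le|R_T(y,a)|$ whenever $y_l\in J_l$ for all $l\in T$.

Average this inequality over such $y$, integrate over $a\in A_c$, and use (13). Consider the term with $S=S_{jk}$, and note that $j,k\in S'$. It depends only on $y_S$, on $a_j$ and $a_k$, and on $a_l$ for $l\notin S$. Enlarge the ranges of $a_j$ and $a_k$ to $J_j^c$ and $J_k^c$. Enlarge the ranges of $y_l$ for $l\in S\setminus S'$, and of the remaining $a_l$, to $(0,1)$. By (12), the term is at most
$$\prod_{l\in S}\delta_l^{-1}\cdot\theta_S(x)\prod_{l\in S'}\delta_l^{1/2}=w_S(x)\,\theta_S(x).$$
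Since $2\le|S|\le|T|\le\omega$, the lemma follows. ∎

*Proof of (i) for $q<\omega$.* Put $u=n^{-1/(2\omega-q)}$, so that $\rho_{n,q}=u^{\omega/2}$. Define
$$\Lambda(\delta)=1+|\log(\delta/u)|,\qquad\Lambda_\psi=\prod_l\Lambda(|J_l|).$$
The sum of $\Lambda_\psi^{-2}$ over all contrasts is bounded uniformly in $n$. The sample mean $\hat\theta(\psi)$ of $Y\psi(X)$ is unbiased for $\theta(\psi)$, with variance at most $(B^2+\bar v)/n$.

Let the test for $T$ reject if $|\hat\theta(\psi)|>C_2\Lambda_\psi n^{-1/2}$ for some contrast on a subset of $T$. For large $C_2$, Chebyshev's inequality and a union bound give two conclusions. The procedure has Bonferroni level $\alpha$. And, with probability at least $1-\alpha$, all contrasts satisfy $|\hat\theta(\psi)-\theta(\psi)|\le C_2\Lambda_\psi n^{-1/2}$.

If the procedure accepts on this event, then $|\theta(\psi)|\le2C_2\Lambda_\psi n^{-1/2}$ for all contrasts in at most $q$ variables. It remains to show that these inequalities imply $D(m)\le Cu^{\omega/2}$.

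Use Lemma B.2, the monotonicity of $w_S$ in $S$, and $|m^\circ|\le2dB$. They give
$$m^\circ(x)^2\le C\sum_{|S|=\omega}\min\Big\{1,\ n^{-1}w_S(x)^2\prod_{l\in S}\Lambda(\delta_l)^2\Big\}.$$
Replacing $\delta_l$ by $\min(x_l,1-x_l)=uz_l$ changes each term by a bounded factor. Since $nu^{2\omega-q}=1$, we obtain
$$D(m)^2\le Cu^\omega\int_{z_1\ge\dots\ge z_\omega>0}\min\{1,H(z)\}\,dz,$$
where
$$H(z)=\prod_{l\le\omega}(1+|\log z_l|)^2\prod_{l\le\omega-q}z_l^{-2}\prod_{l>\omega-q}z_l^{-1}.$$

To see that the integral is finite, use $\min\{1,H\}\le H^\gamma$ with $\frac12<\gamma<1$, and fix $t=z_{\omega-q}$. Integrate each of the last $q$ variables over $(0,t)$, and each of the first $\omega-q-1$ variables over $(t,\infty)$. These integrals converge, and the result is at most
$$C_\gamma\,t^{\,\omega-1-\gamma(2\omega-q)}(1+|\log t|)^{2\omega}.$$
The number $\gamma^*=\omega/(2\omega-q)$ lies in $(\frac12,1)$. Choose $\gamma<\gamma^*$ for $t\le1$, and $\gamma>\gamma^*$ for $t>1$. Then both parts are integrable in $t$.

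*Proof of (i) for $q\ge\omega$.* Let $\Psi$ be the family of contrasts in at most $\omega$ variables whose intervals all have length at least $1/n$. Then $|\Psi|\le C(\log n)^\omega$.

In Lemma B.2 we now have $S'=S$. The set of $x_l$ with $\delta_l=\delta$ has measure at most $2\delta$. The set of $x$ with some $\delta_l<1/n$ has measure at most $4d/n$. Squaring the bound of the lemma and integrating gives
$$D(m)^2\le C\sum_{\psi\in\Psi}\theta(\psi)^2+C/n. \tag{14}$$

For intervals of lengths $2^{-t}$ and $2^{-t'}$ we have $0\le\langle e_J,e_{J'}\rangle\le2^{-|t-t'|/2}$. So the Gram matrix of the $e_J$ has bounded row sums, and hence bounded operator norm. A bounded operator norm is preserved under centering, tensor products and finite unions. Thus $\|\sum_\Psi v_\psi\psi\|^2\le C\sum_\Psi v_\psi^2$. It follows that the vectors of estimates $\hat\theta_1$ and $\hat\theta_2$ from the two half samples have covariance matrices of norm at most $C/n$.

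For $|T|=q$, let $U_T$ be the sum of $\hat\theta_1(\psi)\hat\theta_2(\psi)$ over those $\psi\in\Psi$ that involve only variables in $T$. Its mean $\Theta_T$ is the corresponding sum of the $\theta(\psi)^2$. Its variance is at most $C(\Theta_T/n+r_n^4)$. Under $H_0$ every $\Theta_T$ is zero. If $D(m)\ge Mr_n$ with $M$ large, then (14) shows that some $\Theta_T$ is at least $D(m)^2/C$. By Chebyshev's inequality, the tests that reject when $U_T>C_3r_n^2$ have the stated properties for large $C_3$ and $M$.

*Proof of (ii).* For $q\ge\omega$, this follows from Theorem 3.2. Let $q<\omega$, and take $S$, $\tau$ and $\tilde x_j$ as in Section B.3. Put $b_0=\min(1,B)$ and $w=(\gamma/n)^{1/(2\omega-q)}$, and define
$$m(x)=\tau b_0\prod_{j\in S}1\{\tilde x_j<w\}.$$
This function is in $\mathcal K_\sigma$ and satisfies (A3). Centering the factors shows that $D(m)\ge b_0\{w(1-w)\}^{\omega/2}$, which is of order $\rho_{n,q}$.

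Let $|T|=q$. Given $X_T$, the response is a mixture of $N(\tau b_0,1)$ and $N(0,1)$. The weight of the first component is
$$\varpi(X_T)=w^{|S\setminus T|}\prod_{j\in S\cap T}1\{\tilde X_j<w\}.$$
The chi-square divergence of the law of $(X_T,Y)$ from its law under $m\equiv0$ is therefore
$$(e^{b_0^2}-1)E[\varpi^2]=(e^{b_0^2}-1)\,w^{2\omega-|S\cap T|}\le2\gamma/n .$$
For $n$ observations, the total variation distance is at most $(e^{2\gamma}-1)^{1/2}$. Summing over $T$ gives
$$P_m(\text{reject})\le\alpha+\binom dq(e^{2\gamma}-1)^{1/2},$$
which is at most $\alpha+\beta$ for small $\gamma$. ∎

## B.5 Proof of Proposition 4.2

The idea is familiar from the theory of threshold functions (Minsky and Papert, 1969). A function whose sign cannot be matched by a quadratic polynomial can be made orthogonal to all such polynomials by reweighting.

Let $z_j=1$ if $x_j>\frac12$, and $z_j=-1$ otherwise. Put
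$$s=\tfrac12(z_1+\dots+z_6),\qquad t=\tfrac12(z_7+\dots+z_{12}),\qquad m=|s|+|t|-\tfrac72 .$$
A convex function of a sum of nondecreasing univariate functions is supermodular. So $m$ is supermodular. It satisfies (A3), and it never vanishes.

Divide $Q$ into classes according to the unordered pair $\{|s|,|t|\}$. On the classes where $m<0$, the value of $s^2+t^2$ has minimum $0$ and maximum $9$. On the classes where $m>0$, it has minimum $8$ and maximum $18$. Hence each of these two families of classes carries strictly positive probability weights under which $s^2+t^2$ has mean $17/2$.

Give each class a probability proportional to its weight divided by $|m|$, and let $X$ be uniform within each class. This density satisfies (A2), and
$$E[m]=0,\qquad E[m\,(s^2+t^2)]=0 .$$

Both $m$ and the density are invariant under changing all signs within one group of six, under permutations within a group, and under exchanging the two groups. By the first symmetry, $E[mz_j]=0$ for all $j$, and $E[mz_jz_k]=0$ when $j$ and $k$ are in different groups. By the other two, $E[mz_jz_k]$ has the same value for all distinct $j,k$ in the same group. This value is zero, because $4(s^2+t^2)$ equals $12$ plus twice the sum of these products $z_jz_k$.

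Thus $E[m\mid z_j,z_k]=0$ for all pairs. Since $m$ and the density depend on $x$ only through $z$, we get $E[m\mid X_j,X_k]=0$. Finally, $m$ is nonzero and orthogonal in $L_2(p)$ to all additive functions, so it is not additive. ∎
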